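# Learning and Minimizing Deterministic Weighted Automata: A Dichotomy for All Finite Monoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** When weights come from a finite chain, smallest automata can be computed and learned in polynomial time. For general lattices, minimization is NP-complete. We classify every finite monoid of weights $M$, which covers deterministic automata over every finite semiring. Either a smallest $M$-weighted automaton can be computed in polynomial time, and learned in polynomial time from value and equivalence queries, or its size is NP-hard to compute within any additive constant. The dividing condition is decidable from the multiplication table of $M$. Here $M$ is fixed, the alphabet is part of the input, and size does not count a halting sink. A dichotomy of the same form follows for subsequential transducers, with all states counted. We first show that the problem is hard unless the kernels of the left multiplications of $M$ are fully ordered. When they are, we show that it is either hard or equivalent to a valued constraint satisfaction problem over a finite domain.

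## 1 Introduction

A deterministic weighted automaton assigns to a word the product of the weights along its run. Sums are never used, so the weights need only form a monoid. The model includes lattice automata, subsequential transducers and deterministic automata over semirings. Two basic tasks are to *minimize* a given automaton and to *learn* a smallest automaton by querying a black box.

The difficulty of these tasks depends on the weights. Minimization is efficient for free monoids and tropical weights [6,15]. Eisner [7] and Gerdjikov [9] give general sufficient conditions based on cancellation and common divisors. Aristote [2] characterizes the monoids to which a categorical version of Angluin's $\mathbf{L}^*$ algorithm [1] applies. These approaches rely on a unique minimal automaton, and they exclude lattices.

Yet some lattices are tractable. Halamish and Kupferman [10] minimize fully-ordered lattice automata (FOLAs) in polynomial time. Fisman and Saadon [8] give a Myhill–Nerode theorem and a learner for FOLAs, although smallest FOLAs are not unique. On the negative side, minimization is NP-complete for general lattices [10] and general semirings [7]. To our knowledge, there has been no classification of fixed weight structures, nor a proof that each of them is either tractable or NP-hard.

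We give such a classification for all finite monoids. The alphabet is part of the input, and NP-hardness refers to polynomial-time Turing reductions. The size of an automaton does not count a halting sink, and polynomial learners must use hypotheses of polynomial size (see Sec. 2).

**Theorem 1.** *There is a decidable property of finite monoids, called tameness, such that the following holds for every fixed finite monoid $M$.*

1. *If $M$ is tame, then a smallest $M$-automaton equivalent to a given one can be computed in polynomial time, and smallest $M$-automata are polynomially learnable.*
2. *If $M$ is not tame, then for every constant $c$ it is NP-hard to compute the smallest size within additive error $c$. Smallest $M$-automata are then not polynomially learnable, unless $\mathrm P=\mathrm{NP}$.*

Corollary 22 transfers the theorem to the usual ways of counting states. For subsequential transducers it remains exact. For complete automata the algorithm is within one state of the optimum.

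The full order in FOLAs reflects a general necessary condition. The *kernel* of $m\in M$ is $\ker m=\{(x,y):mx=my\}$. It records what can no longer be observed once the weight $m$ has been accumulated. Two incomparable kernels already make minimization hard. Fully ordered kernels do not suffice, however: we exhibit a hard commutative monoid with six elements and fully ordered kernels. We also exhibit a monoid whose automata can be minimized by a minimum cut.

To separate these cases we use the dichotomy for valued constraint satisfaction problems (VCSPs). The obstacle is that a residual may be served by any of unboundedly many states, whereas that dichotomy concerns constraints of bounded arity. We prove that either such choices encode vertex cover, or the competing states are interchangeable and can be replaced by a bounded number of proxies.

Sec. 3 treats incomparable kernels. Sec. 4 characterizes the smallest size when kernels are fully ordered. Sec. 5 gives the algorithm and proves Thm. 1. Sec. 6 contains consequences and examples, and Sec. 7 concludes.

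## 2 Preliminaries

**Series and automata.** Fix a finite monoid $M$. We declare the trivial monoid tame and assume $|M|\ge2$. A *series* is a map $f:\Sigma^*\to M$. Its *residuals* are the series $u^{-1}f:z\mapsto f(uz)$.

An *$M$-automaton* has a finite set $Q$ of states and a *halting state* $h\notin Q$. It has an initial state $q_0\in Q\cup\{h\}$, an initial weight $m_0$, transitions $\delta:Q\times\Sigma\to Q\cup\{h\}$, transition weights $\eta:Q\times\Sigma\to M$, and final weights $F:Q\to M$. Define
$$g_h(z)=1,\qquad g_q(\epsilon)=F(q),\qquad g_q(\sigma z)=\eta(q,\sigma)\,g_{\delta(q,\sigma)}(z).$$
The automaton computes $m_0g_{q_0}$, and its *size* is $|Q|$. We write $\mathrm{sz}(f)$ for the least size of an automaton computing $f$. Lattice automata are the case where multiplication is the meet.

Such a series has at most $|M|(\mathrm{sz}(f)+1)$ residuals. They are the states of its minimal Moore machine, which can be computed in polynomial time from any automaton for $f$.

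**Learning.** A *value query* returns $f(w)$. An *equivalence query* submits an $M$-automaton and returns "yes" or a counterexample. Smallest $M$-automata are *polynomially learnable* if some learner always outputs an automaton of size $\mathrm{sz}(f)$ for $f$, within two bounds. Its hypotheses have size polynomial in $|\Sigma|$ and $\mathrm{sz}(f)$. Its time is polynomial in these and in the length of the longest counterexample.

This is equivalent to polynomial-time minimization. In one direction, $\mathbf L^*$ with table entries in $M$ learns the Moore machine, which we then minimize. In the other, we simulate the teacher using shortest counterexamples. Both observations appear for lattices in [8].

**Valued constraints.** Let $\Gamma$ be a finite set of functions $D^r\to\mathbb Q\cup\{\infty\}$, of various arities, on a finite set $D$. The problem $\mathrm{VCSP}(\Gamma)$ is to minimize a given sum of functions from $\Gamma$ applied to variables. A relation is treated as a $\{0,\infty\}$-valued function.

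**Theorem 2 (Kozik–Ochremiak [13], Kolmogorov–Krokhin–Rolínek [12], Bulatov [5], Zhuk [17]).** *There is a decidable condition on $\Gamma$ such that $\mathrm{VCSP}(\Gamma)$ is solvable in polynomial time if the condition holds, and is NP-hard otherwise.*

The condition is that the core of $\Gamma$ has a cyclic fractional polymorphism. Using [3], it suffices to test one prime arity greater than $|D|$, which is a linear program.

**Hitting sets.** For every constant $c$, it is NP-hard to distinguish families of nonempty sets that have a hitting set of size at most $\ell$ from those with none of size at most $c\ell$, where $\ell\ge1$ is part of the input [4].

## 3 Kernels Must Be Fully Ordered

**Theorem 3.** *If $M$ has two incomparable kernels, then computing $\mathrm{sz}$ within any additive constant is NP-hard.*

*Proof.* Call $(m_1,\dots,m_k)$ *independent* if there are pairs $(a_j,b_j)$ such that $m_ia_j\ne m_ib_j$ exactly when $i=j$. Fix an independent tuple of maximum length $k$, together with its pairs. By assumption, $2\le k\le|M|$.

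*Packing tokens into states.* We will specify a set of *tokens*, each with a type in $\{1,\dots,k\}$ and each either *heavy* or *light*. We will also specify *ordinary letters*, which act on tokens as type-preserving partial maps. In addition, each token $x$ has test letters $x^0,x^1$, and each heavy token has an entry letter $\hat x$.

A *configuration* is a set of tokens with at most one of each type. Regard a configuration $C$ as a state with final weight $1$ and the following transitions, where $j$ is the type of $x$.

- An ordinary letter $\sigma$ leads to $\sigma(C)$ with weight $1$.
- The letter $x^0$ halts with weight $a_j$.
- The letter $x^1$ halts with weight $b_j$ if $x\in C$, and with weight $a_j$ otherwise.
- An entry letter halts with weight $1$.

For $x$ of type $i$, put $r_x=m_ig_{\{x\}}$. By independence, $m_ig_C=r_x$ whenever $x\in C$. Define $f(\hat xz)=r_x(z)$, and let $f$ be $1$ on all other words. It is computed by an initial state together with the configurations having at most one token.

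In an arbitrary automaton for $f$, say that $q$ *holds* $x$ if $r_x=n_xg_q$ for some $n_x\in M$. Every heavy token is held. If $q$ holds $x$ and $\sigma(x)$ is defined, then $\delta(q,\sigma)$ holds $\sigma(x)$. We have $r_y(x^0)\ne r_y(x^1)$ exactly when $y=x$. So $h$ holds no token, and the multipliers $n_x$ at a state $q$ are independent, as witnessed by the pairs $(g_q(x^0),g_q(x^1))$. Hence **every state holds at most $k$ tokens**.

*The reduction.* Let $E$ be a family of nonempty subsets of $U$, with $|U|=n$ and threshold $\ell\le n$. Choose $W\ge2kn+2$, and put
$$B=(\ell+2)W^2,\qquad H=k^2B+1,\qquad L=H|E|.$$
There are $nL$ heavy tokens of each type. For each $e\in E$, label $H$ of the type-1 tokens by $e$. For each $u\in U$, label $L$ of the type-2 tokens by $u$. No token gets two labels.

For each $u\in U$ and type $i$ there are two cycles $P_u^i,Q_u^i$, each consisting of $W$ light tokens of type $i$. One ordinary letter rotates all $P$-cycles and fixes the tokens of the $Q$-cycles. A second does the opposite. Both are undefined on heavy tokens.

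An ordered pair $(x,y)$ of distinct heavy tokens *triggers* $u$ if

- $x$ and $y$ have the same type, or
- $x$ has a label $e\in E$, $y$ has a label $u'\in U$, and either $u'=u$ or $u'\notin e$.

For each such $(x,y,u)$ there is an ordinary letter defined only on $x$ and $y$. It sends $x$ to the first token of the $P_u$-cycle of its type, and $y$ to the first token of the $Q_u$-cycle of its type.

Suppose $D$ is a hitting set with $|D|\le\ell$. Partition the heavy tokens into $nL$ configurations, putting each token labelled $e$ with a token labelled by an element of $D\cap e$. There are enough tokens for this. The other reachable configurations are the empty one, single light tokens, and pairs from $P_u^1\times Q_u^2$ with $u\in D$. Thus
$$\mathrm{sz}(f)\le nL+2+2knW+\ell W^2\le nL+(\ell+1)W^2.$$

Conversely, take an automaton of size at most $nL+B$. Assign each heavy token to one state holding it, and call a state *full* if it receives $k$ tokens. There are $knL$ heavy tokens, so at most $kB$ states are not full. Let $D$ consist of the elements triggered by pairs that are held at a common state.

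For each $e$, some token labelled $e$ is assigned to a full state, because $H>k^2B$. That state holds either two heavy tokens of the same type or a heavy token of type 2. In both cases $D$ meets $e$.

For each $u\in D$, every one of the $W^2$ pairs from some $P_u^i\times Q_u^j$ is held at a common state. Such a state is not full, and it holds at most $k^2$ pairs. Hence $|D|W^2\le k^3B$, and $|D|\le3k^3\ell$.

So the hitting-set gap with factor $3k^3$ gives an additive gap of $W^2$, which can be made larger than any constant. □

## 4 A Characterization of the Smallest Size

In Secs. 4 and 5 we assume that the kernels of $M$ are fully ordered by inclusion.

### 4.1 Items and networks

By an *ideal* we always mean a principal right ideal $mM$. A *morphism* between ideals is a map with $\psi(xm)=\psi(x)m$ for all $x$ and $m$. Its image is an ideal. If its domain is $mM$, then $\psi(mx)=\psi(m)x$. Our assumption therefore gives the following property.

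> **(C)** Two morphisms $\rho,\psi$ with the same domain $X$ have comparable kernels. If $\ker\rho\subseteq\ker\psi$, then $\psi=\chi\rho$ for a morphism $\chi$ defined on $\rho(X)$.

**Definition 4 (Items).** An *item* on a set $K$ is a map $s:K\to X_s$, where $X_s$ is an ideal. The codomain is part of the item.

- We write $s\le t$ if $s=\psi t$ for a morphism $\psi:X_t\to X_s$. Two items are *equivalent* if each is below the other.
- An item is *plain* if its codomain is $M$. We write $\bar s$ for the plain item with the same values as $s$.
- A *lift* of $s$ is an item with the same values whose codomain is contained in $X_s$. It lies above $s$.
- A set $S$ of items *covers* $s$ if $s$ is constant or $s\le t$ for some $t\in S$.

An item with codomain $mM$ represents a state entered with accumulated weight $m$. Lifting corresponds to emitting more weight before entering the state.

**Definition 5 (Networks).** A *network* is a finite directed multigraph. Each node $v$ has a nonempty set $K_v$ and finitely many items on $K_v$, called *demands*. Each arc from $v$ to $v'$ has a label $\alpha:K_{v'}\to K_v$. The *pullback* of an item $s$ along this arc is $s\alpha$.

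A *solution* assigns to each node $v$ a finite set $S_v$ of items that covers its demands, such that $S_{v'}$ covers $t\alpha$ for every $t\in S_v$ and every arc $\alpha$ from $v$ to $v'$. Its *cost* is $\sum_v|S_v|$, and $\mathrm{opt}(N)$ is the least cost. The *width* of $N$ is $\max_v|K_v|$. A network is *plain* if all its demands are.

Solutions resemble the closed covers of Paull and Unger [14]. All networks below have solutions, and items at different nodes are treated as distinct. We write $N+T$ for $N$ with the additional demands $T$.

In a solution, every pullback of a covered item is covered. Let $(R_v)_v$ be the closure of the demands under pullbacks, so that every solution covers $R_v$ at $v$. A solution is *reduced* if each member of $S_v$ is a lift of a member of $R_v$. An optimal solution contains no constant item.

**Lemma 6.** *Every solution can be made reduced by deleting some items and replacing each remaining item $t$ by an item $t^-\le t$.*

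*Proof.* For $t\in S_v$, let $P_t$ be the set of morphisms $\psi$ with $\psi t\in R_v$. Delete $t$ if $P_t$ is empty. Otherwise use (C) to choose $\rho_t\in P_t$ with least kernel, and let $t^-$ be $\rho_tt$ with codomain $\rho_t(X_t)$. Every member of $P_t$ factors through $\rho_t$, so the demands remain covered.

Consider an arc $\alpha$ with $t^-\alpha$ nonconstant, and write $t\alpha=\psi t'$ with $t'\in S_{v'}$. Then $\rho_t\psi\in P_{t'}$, so $\rho_t\psi=\chi\rho_{t'}$ for a morphism $\chi$ with image in $\rho_t(X_t)$. Thus $t^-\alpha\le(t')^-$. □

Let $N_f$ have one node with $K=\Sigma^*$, a loop $z\mapsto\sigma z$ for each letter, and the residuals of $f$ as plain demands.

**Lemma 7.** *We have $\mathrm{sz}(f)=\mathrm{opt}(N_f)$, and a solution yields an automaton whose size is its cost.*

*Proof.* Left multiplications are morphisms $M\to M$. So the series $g_q$ of an automaton for $f$ form a solution.

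Conversely, take the items of a solution as states, and write $X_t=m_tM$. Choose $F(t)$ with $m_tF(t)=t(\epsilon)$. If $\sigma^{-1}t$ is the constant $m_tn$, let $t$ halt on $\sigma$ with weight $n$. Otherwise write $\sigma^{-1}t=\psi t'$ and $\psi(m_{t'})=m_tn$, and go to $t'$ with weight $n$. Induction on words gives $m_tg_t=t$. If $f=\psi t$, start in $t$ with weight $\psi(m_t)$. If $f$ is constant, start in $h$. □

**Remark 8 (Weights).** Positive integer node weights $w_v$, with cost $\sum_vw_v|S_v|$, can be simulated. Replace $v$ by a cycle of $w_v$ copies joined by identity arcs, and attach the original demands and arcs to one copy. In a solution all copies cover the same items, so each can use the smallest of their sets.

### 4.2 From networks back to automata

**Lemma 9.** *Given a plain network $N$ of fixed finite width, one can construct in polynomial time an automaton for a series $f$ with $\mathrm{sz}(f)=\mathrm{opt}(N)+1$.*

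*Proof.* Add a node $*$ with $K_*=M$ and demand $\mathrm{id}_M$. Replace each old demand $d$ at $v$ by an arc from $*$ to $v$ labelled $d$. This increases the optimum by exactly one.

Use the arcs and the pairs $(v,c)$ with $c\in K_v$ as letters. Fix $c_v\in K_v$ for each $v$, and define $P_v:\Sigma^*\to K_v$ by
$$P_v((v,c)z)=c,\qquad P_v(ez)=\alpha(P_{v'}(z))\quad\text{for an arc $e$ from $v$ to $v'$ labelled $\alpha$},$$
with value $c_v$ on all other words. Put $f=P_*$. Its nonconstant residuals have the form $rP_v$ with $r\in R_v$, so it has a Moore machine of polynomial size.

A solution of the network gives the solution $\{tP_v:t\in S_v\}$ of $N_f$. Conversely, the items of a reduced optimal solution of $N_f$ have the form $tP_v$. On the one-letter words $(v,c)$, the map $P_v$ is onto and every other $P_{v'}$ is constant. Thus, for nonconstant $s$, the relation $sP_v\le tP_{v'}$ implies $v=v'$ and $s\le t$. These items therefore give a solution of the network with the same cost. Apply Lemma 7. □

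We also need demands that are not plain. We allow those that plain networks can enforce.

**Definition 10 (Admissible items).** An ideal $X$ is *forceable* if some plain network $G_X$ of width at most $|M|$ has a node $v$ with $K_v=X$ such that every optimal solution covers $\mathrm{id}_X$ at $v$, and some optimal solution has $S_v=\{\mathrm{id}_X\}$. An item is *admissible* if its codomain is forceable. A network is *admissible* if all its demands are.

A single node with demand $\mathrm{id}_M$ shows that plain items are admissible.

**Lemma 11.** *An admissible network $N$ of finite width $w$ can be turned into a plain network $N^\circ$ of width at most $\max(w,|M|)$, containing the nodes of $N$, whose optimal solutions restrict to exactly the optimal solutions of $N$. For fixed $w$, both $N^\circ$ and $\mathrm{opt}(N^\circ)-\mathrm{opt}(N)$ are computable in polynomial time.*

*Proof.* Let $L$ be one more than the total number of items on the nodes of $N$, so that $L>\mathrm{opt}(N)$. Replace each demand $d:K_v\to X$ by $L$ copies of $G_X$, each with an arc labelled $d$ from its distinguished node to $v$. Let $b$ be the sum of the optima of all the copies.

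A solution of $N$ extends at additional cost $b$. Conversely, in a solution of cost at most $b+\mathrm{opt}(N)$, at least one of the $L$ copies for each $d$ is solved optimally. That copy covers $\mathrm{id}_X$, so $d$ is covered at $v$. The restriction to $N$ is thus a solution of cost at most $\mathrm{opt}(N)$. □

**Lemma 12.** *Every admissible network has a reduced optimal solution consisting of admissible items.*

*Proof.* Among the reduced optimal solutions, choose $S$ to maximize $\sum_t|X_t|$. Form a network $N_S$ with a node for each item $t\in S_v$. Its set is $K_t=X_t$, and its demands are the morphisms $\psi$ with $\psi t\in R_v$. Whenever $t\alpha=\psi t'$ for an arc $\alpha$ from $v$ to $v'$, an item $t'\in S_{v'}$ and a morphism $\psi$, add an arc from $t$ to $t'$ labelled $\psi$. The demands of $N_S$ are admissible and closed under pullbacks.

The identity items solve $N_S$. Since $S$ is reduced, each node $t$ demands an inclusion map of $X_t$, and this map is nonconstant. Thus the identity solution is optimal, and every optimal solution has exactly one item $u_t$ at each node.

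Reduce such a solution by Lemma 6. Each $u_t^-$ is a lift of a morphism, so it is a morphism. It is injective because it covers an inclusion. The items $u_t^-t$ solve the original network: a nonconstant demand $\psi t$ lies below $u_t^-t$, and a nonconstant pullback $u_t^-t\alpha=u_t^-\psi t'$ lies below $u_{t'}^-t'$. This solution is reduced and optimal. By the choice of $S$, each $u_t^-$ is bijective, so $\mathrm{id}_{X_t}\le u_t^-\le u_t$.

Applying Lemma 11 to $N_S$ shows that every $X_t$ is forceable. □

### 4.3 Links and uniformity

An item can cover another item that takes fewer values. We now isolate the morphisms responsible for this.

**Definition 13 (Links).** A *link* is a morphism $\psi:X\to Z$ such that $Z$ is forceable, $\psi$ is neither injective nor constant, and $\psi$ has no extension to a morphism from a strictly larger ideal to $Z$.

Every noninjective, nonconstant morphism into a forceable ideal extends to a link.

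**Claim 14.** *Let $\psi:X\to Z$ be a link and let $p:K\to X$ be onto. If $\bar p\le t$ and $\psi p\le t$, then $p\le t$. Moreover, $X$ is forceable.*

*Proof.* Write $\bar p=\rho t$ and $\psi p=\rho't$. Some two points are separated by $p$ but not by $\psi p$, so $\ker\rho'\not\subseteq\ker\rho$. By (C), $\rho'=\chi\rho$ for a morphism $\chi$ on $\rho(X_t)\supseteq X$. This morphism extends $\psi$. Hence $\rho(X_t)=X$ and $p\le t$.

For the last statement, take one node with set $X$ and demands $\overline{\mathrm{id}_X}$ and $\psi$. The solution $\{\mathrm{id}_X\}$ is optimal, and by the first part every optimal solution covers $\mathrm{id}_X$. Apply Lemma 11. □

Let $\lambda$ be $|M|^{|M|}$ times the number of links, and put $\kappa=|M|^{1+2\lambda}$.

**Definition 15 (Uniformity).** The monoid is *uniform* if the following holds for every admissible network $N$ of width at most $\kappa$, every node $v$ and every link $\psi:X\to Z$. If $o,o':K_v\to X$ satisfy $\psi o=\psi o'$, and $\bar o$ and $o'$ are demands at $v$, then $\mathrm{opt}(N+o)=\mathrm{opt}(N)$.

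**Lemma 16.** *If $M$ is not uniform, then computing $\mathrm{opt}$ is NP-hard for admissible networks of width at most $\kappa$.*

*Proof.* Fix a violation with $\mathrm{opt}(N+o)=\mathrm{opt}(N)+\Delta$ and $\Delta\ge1$. We reduce from vertex cover. Given a graph $(V,E)$, take a copy $N_i$ of $N$ for each vertex $i$. For each edge $ij$, add $\Delta$ nodes, each with the set
$$K=\{(x_1,x_2)\in X^2:\psi(x_1)=\psi(x_2)\}.$$
With $p_1,p_2:K\to X$ the projections, each such node has demands $\bar p_1$, $\bar p_2$ and $\psi p_1=\psi p_2$. It has an arc to $v$ in $N_i$ labelled $(o,o')$, and an arc to $v$ in $N_j$ labelled $(o',o)$.

Choosing the three demands themselves costs three and imposes nothing new on $N_i$ or $N_j$. Choosing $\{p_1,\bar p_2\}$ costs two and imposes only $o$ in $N_i$. Likewise, $\{\bar p_1,p_2\}$ imposes only $o$ in $N_j$.

The projections have incomparable kernels, so by (C) no item covers both $\bar p_1$ and $\bar p_2$. If only two items are used, one of them also covers the third demand. By Claim 14 it covers $p_1$ or $p_2$, so $o$ is covered in $N_i$ or $N_j$. The optimum is therefore
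$$|V|\,\mathrm{opt}(N)+2\Delta|E|+\Delta\min_{C\subseteq V}\bigl(|C|+\#\{\text{edges missing }C\}\bigr).$$
The last minimum is the vertex cover number. □

## 5 The Minimization and Learning Algorithm

### 5.1 Free sets and proxies

A network is *standard* if every pullback of a plain demand is a demand or is constant, and every demand is an admissible lift of a plain demand. For example, $N_f$ is standard. For a standard network $N$, let $\mathcal L(N)$ be the finite set of admissible lifts of its nonconstant plain demands. Call $T\subseteq\mathcal L(N)$ *free* if $\mathrm{opt}(N+T)=\mathrm{opt}(N)$.

**Lemma 17.** *Let $N$ be standard and let $T$ be a maximal free set.*

1. *There is an optimal solution $S\subseteq T$ such that the members of $\mathcal L(N)$ covered by $S$ are exactly those of $T$.*
2. *Suppose $M$ is uniform and $N$ has width at most $\kappa$. If $o\in\mathcal L(N)$ and $o'\in T$ lie at the same node and $\psi o=\psi o'$ for a link $\psi$, then $o\in T$.*

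*Proof.* Lemma 12, applied to $N+T$, gives an optimal solution $S\subseteq\mathcal L(N)$ that covers $T$. Any member of $\mathcal L(N)$ covered by $S$ can be added to $T$ freely, so it is already in $T$. For part 2, apply uniformity to $N+T$ and use maximality again. □

**Definition 18 (Proxies).** Let $H$ be standard. A *proxy* at a node $v$ is a pair $\tau=(\psi,s)$, where $\psi:X\to Z$ is a link and $s:K_v\to Z$ is nonconstant with values in $\psi(X)$. A *witness* for $\tau$ is an item $o$ with codomain $X$ such that $\psi o=s$ and $o$ takes more values than $s$.

A *proxy system* is a set of proxies together with a *successor* for each proxy $(\psi,s)$ at $v$ and each arc $\alpha$ from $v$ to $v'$. The successor is either

- the proxy $(\psi,s\alpha)$ at $v'$, which must belong to the system, or
- an item $y:K_{v'}\to X$ with $\psi y=s\alpha$, such that $\bar y$ is a demand or is constant.

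A proxy system defines an extension $H^+$ of $H$, with one new coordinate for each proxy:
$$K_v^+=\{(c,(x_\tau)_\tau):c\in K_v,\ \psi(x_\tau)=s(c)\text{ for each proxy }\tau=(\psi,s)\text{ at }v\}.$$
We also write $x_\tau$ for the coordinate map, viewed as an item with codomain $X$. Items on $K_v$ are viewed as items on $K_v^+$ and are called *old*. The arc $\alpha$ now sends $(c',x')$ to $(\alpha(c'),x)$, where $x_\tau=x'_{\tau'}$ if the successor of $\tau$ is a proxy $\tau'$, and $x_\tau=y(c')$ if it is an item $y$.

The demands of $H^+$ are those of $H$ and all the $\bar x_\tau$. Let $H^{++}$ also demand all the $x_\tau$. By Claim 14, both networks are standard.

The next lemma says that, under uniformity, proxies can be traded for their witnesses.

**Lemma 19.** *Let $M$ be uniform. Take a system of $n$ proxies on a standard network $H$, such that $H^+$ has width at most $\kappa$ and each proxy has a witness in $\mathcal L(H)$ at its node. Let $O$ be the set of all such witnesses. Then*
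$$\mathrm{opt}(H+O)+n\le\mathrm{opt}(H^{++}).$$

*Proof.* Take $T$ and $S$ for $H^{++}$ as in Lemma 17. Each $x_\tau$ is in $T$, so $O\subseteq T$. Each item of $S$ is old or is a lift of some $\bar x_\tau$. Since $\tau$ has a witness, there are two points of $K_v^+$ that differ only in coordinate $\tau$. Within $S$, only a lift of $\bar x_\tau$ can therefore cover $\bar x_\tau$. So at least $n$ items of $S$ are not old.

We claim that every admissible old item $s'$ covered by $S$ is covered by the old items of $S$. This suffices, since the claim applies to the demands of $H+O$ and to the pullbacks of old items of $S$.

We use downward induction on the number of values of $s'$. The only case to consider is that $s'$ is nonconstant and $s'=\chi t$, where $t\in S$ is a lift of $\bar x_\tau$ and $\tau=(\psi,s)$. Let $o$ be a witness for $\tau$. Above a point $c$, the coordinate $x_\tau$ ranges over the whole fibre $\psi^{-1}(s(c))$. This fibre lies in $X_t$, and $\chi$ maps it to $s'(c)$. Consequently:

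> $(*)$ The morphism $\chi$ is not injective, $o$ has values in $X_t$, $\chi o=s'$, and $s'$ is a function of $s$.

Extend $\chi$ to a link $\psi'$ with domain $X'\supseteq X_t$. Let $t'$ and $o'$ be the lifts of $\bar x_\tau$ and $\bar o$ to $X'$. Both are admissible by Claim 14. We have $t'\le t$, so $t'\in T$. Also $\psi't'=s'=\psi'o'$, so Lemma 17 gives $o'\in T$. The item $o'$ is old and takes more values than $s'$. By induction the old items of $S$ cover $o'$, and hence $s'$. □

### 5.2 Reduction to bounded width

**Theorem 20.** *Let $M$ be uniform. Given a Moore machine for $f$ and a set $T_0\subseteq\mathcal L(N_f)$, one can compute in polynomial time an admissible network $N'$ of width at most $\kappa$ and a number $n$ such that*
$$\mathrm{opt}(N')=\mathrm{opt}(N_f+T_0)+n.$$

*Proof.* Put $N=N_f+T_0$. The *partition* of an item on $\Sigma^*$ is the partition into its fibres. Let $\Pi$ be the set of partitions of nonconstant residuals. If $s$ has partition $\pi$, then the partition of $\sigma^{-1}s$ depends only on $\pi$ and $\sigma$, and we denote it by $\pi_\sigma$. For $\pi\in\Pi$, either $\pi_\sigma\in\Pi$ or $\pi_\sigma$ has a single class.

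*Construction.* Start with the standard network whose nodes are the $\pi\in\Pi$, with $K_\pi=\Sigma^*/\pi$. Whenever $\pi_\sigma\in\Pi$, it has an arc from $\pi$ to $\pi_\sigma$ labelled $[z]\mapsto[\sigma z]$. The demands at $\pi$ are the demands of $N$ with partition $\pi$. We identify items on $K_\pi$ with the items they induce on $\Sigma^*$.

At $\pi$, place every proxy $\tau=(\psi,s)$ such that $s$ has partition exactly $\pi$ and $\tau$ has a witness in $\mathcal L(N)$. Call these proxies *primary*. Their witnesses in $\mathcal L(N)$ have partitions strictly finer than $\pi$.

Along the $\sigma$-arc, the successor of $\tau$ is $(\psi,\sigma^{-1}s)$ if this proxy is primary. Otherwise it is $\sigma^{-1}o$ for a fixed witness $o\in\mathcal L(N)$ of $\tau$. In the latter case $\sigma^{-1}o$ has partition $\pi_\sigma$, so it is a legitimate successor. Let $N'$ be the extension $(\cdot)^+$ by this system, and let $n$ be the number of primary proxies.

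Since $|K_\pi|\le|M|$, there are at most $\lambda$ proxies at each node, and $N'$ has width at most $|M|^{1+\lambda}$. Each of the two further proxy systems used below also has its items $s$ defined on the sets $K_\pi$. It therefore adds at most $\lambda$ coordinates per node, and the width stays at most $\kappa$.

For residuals $r,r'$, the set $\{(r(z),r'(z)):z\in\Sigma^*\}$ is computable by reachability in the square of the Moore machine. These sets determine the partitions, arcs, proxies and successors. The links are fixed data depending only on $M$. So the construction takes polynomial time.

*Proof that $\mathrm{opt}(N')\le\mathrm{opt}(N)+n$.* Take an optimal solution $S\subseteq\mathcal L(N)$. Call a primary proxy $\tau=(\psi,s)$ *used* if $S$ covers one of its witnesses in $\mathcal L(N)$, and fix such a witness $o_\tau$.

Form a proxy system on $N'$ with a second copy $\tau^*$ of each used proxy. Let $n^*$ be their number. If $\sigma^{-1}o_\tau$ is a witness for $(\psi,\sigma^{-1}s)$, then that proxy is used, and its second copy is the successor of $\tau^*$ along the $\sigma$-arc. Otherwise the successor is $\sigma^{-1}o_\tau$, which has partition $\pi_\sigma$. The item $x_\tau\in\mathcal L(N')$ is a witness for $\tau^*$.

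At node $\pi$ of $(N')^{++}$, choose the items of $S$ with partition $\pi$, all the $\bar x_\tau$, and all the $x_{\tau^*}$. We claim that this choice covers every admissible item $s$ that has partition $\pi$ and is covered by $S$. Write $s=\chi t$ with $t\in S$. If $t$ has partition $\pi$, we are done. Otherwise $\chi$ is not injective, and it extends to a link $\psi$. The lift of $\bar t$ to the domain of $\psi$ is a witness for $(\psi,s)$ covered by $S$. So $\tau=(\psi,s)$ is primary and used, and $s\le x_{\tau^*}$.

The claim applies to the demands inherited from $N$, to the pullbacks of items of $S$, and to the successors $\sigma^{-1}o_\tau$. The pullbacks of the $\bar x_\tau$ are demands. Thus we have a solution of cost $\mathrm{opt}(N)+n+n^*$. Lemma 19 gives
$$\mathrm{opt}(N')+n^*\le\mathrm{opt}(N)+n+n^*.$$

*Proof that $\mathrm{opt}(N)+n\le\mathrm{opt}(N')$.* Take $T$ and $S$ for $N'$ as in Lemma 17. Call a primary proxy $\tau$ *active* if $x_\tau\in T$.

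We first show that **every witness $o\in\mathcal L(N)$ of an active proxy belongs to $T$**, at the node given by the partition of $o$. Form a proxy system on $H=N'+T$ as follows. For each active $\tau=(\psi,s)$ at $\pi$ and each partition $\rho$ of such a witness $o$, place $(\psi,s)$ at node $\rho$. For the $\sigma$-arc from $\rho$ to $\rho_\sigma$ there are three cases.

1. If $\sigma^{-1}s$ is constant, take as successor a constant $y$ with $\psi y=\sigma^{-1}s$.
2. If $\sigma^{-1}s$ is nonconstant and $\rho_\sigma\ne\pi_\sigma$, then $\sigma^{-1}o$ is a witness for $\tau'=(\psi,\sigma^{-1}s)$. So $\tau'$ is primary and is the successor of $\tau$ in $N'$, which makes it active. Take its copy at $\rho_\sigma$.
3. If $\rho_\sigma=\pi_\sigma$, take the pullback $y$ of $x_\tau$ along the $\sigma$-arc of $N'$ leaving $\pi$. Then $\bar y$ is a demand at $\pi_\sigma$, and $S$ covers $y$.

If this system has $n'$ proxies, then $S$ together with the $n'$ new coordinate items solves $H^{++}$. Lemma 19 gives $\mathrm{opt}(N'+T+O)\le\mathrm{opt}(N')$. By maximality $O\subseteq T$, which proves the assertion.

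As in Lemma 19, at least $n$ items of $S$ are lifts of the $\bar x_\tau$. Let $S_0$ consist of the remaining items, viewed on $\Sigma^*$. These are admissible lifts of residuals. We claim that $S_0$ covers every admissible item $s'$ that has partition $\pi\in\Pi$ and is covered by $S$ at $\pi$.

We again use downward induction on the number of values. The only case to consider is $s'=\chi t$ with $t\in S$ a lift of $\bar x_\tau$. Take a witness $o\in\mathcal L(N)$ for $\tau$. The fibre argument in Lemma 19 gives $(*)$. Define $\psi'$, $t'$ and $o'$ as in that proof. Then $o'\in\mathcal L(N)$ is a witness for $\tau'=(\psi',s')$, so $\tau'$ is primary. Since $t'\in T$ and $\psi't'=\psi'x_{\tau'}$, Lemma 17 shows that $\tau'$ is active. Hence $S$ covers $o'$ at its own node. By induction $S_0$ covers $o'$, and therefore $s'$.

The claim applies to the nonconstant demands of $N$ and to the nonconstant pullbacks of members of $S_0$. So $S_0$ solves $N$ at cost at most $\mathrm{opt}(N')-n$. □

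### 5.3 The dichotomy

Define a finite language $\Gamma_M$ as follows. Its domain consists of the pairs $(j,S)$, where $1\le j\le\kappa$ and $S$ is a set of items on $[j]=\{1,\dots,j\}$. It contains

- the unary cost $(j,S)\mapsto|S|$;
- for each admissible item $d$ on $[j]$, the relation $\{(j,S):S\text{ covers }d\}$;
- for each $\alpha:[j']\to[j]$, the relation $\{((j,S),(j',S')):S'\text{ covers }t\alpha\text{ for all }t\in S\}$.

An admissible network of width at most $\kappa$ is an instance of $\mathrm{VCSP}(\Gamma_M)$, once an identity loop is added at each node to fix $j$.

Conversely, take an instance of $\mathrm{VCSP}(\Gamma_M)$. Variables occurring in no relation can be discarded. If the relations prescribe two values of $j$ for one variable, the instance is infeasible. Otherwise it is an admissible network with weights $w_v\ge0$, which count the occurrences of the unary cost. Let $L$ exceed every possible value of $\sum_v|S_v|$, and apply Remark 8 with weights $Lw_v+1$. Dividing the new optimum by $L$ and rounding down recovers the old one. The two problems are therefore polynomial-time equivalent.

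**Definition 21 (Tameness).** A finite monoid is *tame* if its kernels are fully ordered, it is uniform, and $\Gamma_M$ satisfies the condition of Thm. 2.

*Proof of Thm. 1.* By Sec. 2, the statements about learning follow from those about minimization.

*The tame case.* By Thms. 20 and 2 we can compute $\mathrm{opt}(N_f+T)$ in polynomial time for every $T\subseteq\mathcal L(N_f)$. The algorithm is as follows.

1. Obtain the Moore machine of $f$, either from the input automaton or by $\mathbf L^*$.
2. Start with $T=\emptyset$. For each $o\in\mathcal L(N_f)$ in turn, add $o$ to $T$ if $\mathrm{opt}(N_f+T+o)=\mathrm{opt}(N_f)$.
3. Choose one item from each maximal equivalence class of $(T,\le)$, and output the automaton given by Lemma 7.

Step 2 produces a maximal free set. Let $S$ be the solution from Lemma 17. Since $S\subseteq T$ and $S$ covers $T$, each item chosen in step 3 is equivalent to a different member of $S$. The chosen items cover exactly what $S$ covers, so they form an optimal solution. The order $\le$ and the required morphisms are found from the sets of value pairs computed in Thm. 20.

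*The remaining cases.* If the kernels are not fully ordered, use Thm. 3. Otherwise Lemma 16 or Thm. 2 shows that $\mathrm{opt}$ is NP-hard for admissible networks of width at most $\kappa$. Taking $2c+1$ disjoint copies multiplies the optimum by $2c+1$, so an additive error $c$ does not help. Lemmas 11 and 9 transfer this to $\mathrm{sz}$.

*Decidability.* The order on kernels can be checked directly. Once the forceable ideals are known, so are the links and $\Gamma_M$, and Thm. 2 decides the last condition. It remains to decide forceability and uniformity.

Suppose a network witnesses forceability or violates uniformity. Its width is bounded, so we may take its sets $K_v$ from a fixed finite list. Fix an optimal solution $S$. For forceability, choose one with $\{\mathrm{id}_X\}$ at the distinguished node. Merge the nodes that have the same pair $(K_v,S_v)$, keep all demands and labelled arcs without repetitions, and weight each merged node by the number of nodes it replaces.

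The solutions of the merged network are the old solutions that agree on merged nodes, and their costs are unchanged. In particular, $S$ remains optimal, no new optimal solutions appear, and the optimum with an added demand cannot decrease. So the merged network is again a witness or a violation. Conversely, Remark 8 turns a weighted witness or violation into an unweighted one.

There are finitely many possible merged networks, apart from their weights, and they can be listed. Each has finitely many solutions. The existence of suitable weights is thus a Boolean combination of linear inequalities over the positive integers, which is decidable. □

## 6 Consequences and Examples

A *complete* automaton is an $M$-automaton that does not use $h$, so all its states are counted. This is the convention of [8], since over a lattice the initial weight can be moved into the final weights. A *subsequential transducer* has partial transition and final-weight functions, and computes a partial map from $\Sigma^*$ to $M$. Let $M^\bot$ be $M$ with a new zero $\bot$ adjoined.

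**Corollary 22.** *Fix a finite monoid $M$.*

1. *If $M^\bot$ is tame, subsequential transducers over $M$ can be minimized exactly in polynomial time. Otherwise their minimization is NP-hard within any additive constant.*
2. *If $M$ is tame, complete automata can be minimized to within one state in polynomial time. Otherwise their minimization is NP-hard within any additive constant.*

*Proof.* A smallest complete automaton has $\mathrm{sz}(f)$ or $\mathrm{sz}(f)+1$ states, which gives part 2. Reading "undefined" as $\bot$, the same bound holds for transducers and gives the hardness in part 1.

For exact minimization, add a letter $\#$ and extend $f$ to a series $f'$ with value $\bot$ on all words containing $\#$. A transducer for $f$ gives an $M^\bot$-automaton of the same size for $f'$. Conversely, an automaton for $f'$ can reach $h$ only with accumulated weight $\bot$, as appending $\#$ shows. Deleting $h$, the $\#$-transitions, and the transitions and final weights equal to $\bot$ gives a transducer for $f$. Thus the smallest transducer has exactly $\mathrm{sz}(f')$ states. □

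For many familiar monoids the dividing line has a simple form.

**Corollary 23.** *Suppose that in the finite monoid $M$, $\ker a\subseteq\ker b$ implies $b\in Ma$. Then minimization is polynomial if the left ideals $Ma$ form a chain, and NP-hard otherwise.*

*Proof.* If the left ideals do not form a chain, then neither do the kernels, and Thm. 3 applies. If they do, any two series $ag_q$ and $bg_q$ are comparable as plain items. Hence inequivalent maximal nonconstant residuals need different states. One residual from each such class forms a solution of $N_f$. □

The hypothesis holds for every regular monoid: if $a=axa$ and $\ker a\subseteq\ker b$, then $b=bxa$. It also holds for multiplication modulo $n$. Assuming $\mathrm P\ne\mathrm{NP}$, we obtain the following cases.

| Fixed monoid of weights | Polynomial minimization |
|---|---|
| A finite lattice, under meet | exactly when it is a chain |
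| $\mathbb Z/n\mathbb Z$ under multiplication, $n\ge2$ | exactly when $n$ is a prime power |
| $d\times d$ matrices over a finite field | exactly when $d=1$ |

The next two examples show that neither the order on kernels nor the order on left ideals gives the dividing line in general.

**Example 24 (Fully ordered kernels, but hard).** Let $M=\{1,a_0,a_1,c_0,c_1,0\}$, where $a_ia_j=c_{(i+j)\bmod2}$ and all other products of nonidentity elements are $0$. Its kernels form a chain. Put $X=a_0M$. Let $\iota:X\to M$ be the inclusion, and let $\phi:X\to M$ be the morphism $a_0x\mapsto a_1x$.

Given a graph $(V,E)$, create for each vertex a node with set $X$ and demands $\iota,\phi$. For each edge create a node with set $\{0,1\}$. It receives an arc labelled $o:i\mapsto c_i$ from one endpoint, and an arc labelled $o':i\mapsto c_{1-i}$ from the other. Both labels have codomain $X$.

A vertex node can use $\{\iota,\phi\}$ or $\{\mathrm{id}_X\}$. Neither demand covers the other, and their proper lifts are equivalent to $\mathrm{id}_X$. By Lemma 6, any single item covering both therefore covers $\mathrm{id}_X$.

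At an edge node, either of $o,o'$ covers all the pullbacks of $\iota,\phi$. No item covers both $o$ and $o'$. Indeed, a morphism into $X$ taking both values $c_0,c_1$ must send the unique generator of its domain to $a_0$, so each domain has at most one such morphism. An edge node thus costs two if both endpoints cover $\mathrm{id}_X$, and one otherwise. The optimum is $2|V|+|E|$ minus the independence number, and Lemma 9 gives NP-hardness.

**Example 25 (Minimization by a cut).** Let $M$ consist of $0$ and the words of length at most two over $\{a,b\}$, where longer products equal $0$. Its kernels form a chain, but $Ma$ and $Mb$ are incomparable. For a nonconstant residual $r$, let $\hat r$ be its lift to $aM$ or $bM$ if there is one, and let $\hat r=r$ otherwise. The only other proper lifts have two-element codomains. Call these *small*.

In a reduced solution of $N_f$, replace each plain nonconstant item $t$ by $\hat t$. The new set covers every $\hat r$. To see this, suppose $r=\psi t$ has values in $aM$, with $t$ in the new set. The image of $\psi$ is either contained in $aM$ or equal to $M$. The latter would force $t=r$, which was replaced. The case of $bM$ is the same. So the new set is again a solution.

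It remains to choose a set $Y$ of equivalence classes of small items, closed under nonconstant pullbacks, that minimizes the number of maximal classes in $Y\cup\{\hat r\}_r$. Distinct small classes are incomparable, and each $\hat r$ lies below at most one of them. So the objective is a constant plus a sum of independent contributions of the members of $Y$. This is a minimum-weight closure problem, which reduces to a minimum cut [16].

## 7 Conclusions

For every fixed finite monoid of weights, finding a smallest deterministic automaton is either polynomial or NP-hard, and the dividing condition is decidable. Unless $\mathrm P=\mathrm{NP}$, the same condition determines when smallest automata are polynomially learnable. The full order that makes FOLAs tractable reappears as a necessary condition on the kernels of the monoid.

The constants in our algorithm and the cost of deciding tameness grow very quickly with $|M|$, and we have not tried to optimize them. Our hardness proofs use alphabets that grow with the instance. We leave open the classification for a fixed alphabet, the complexity of saving the last state in Corollary 22(2), and the case of infinite monoids, for which learning with monoid outputs is studied in [2,11].
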